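# The Optimal Rate of Smooth Strongly Convex Consensus Optimization on Every Fixed Network in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the nodes of a known undirected network can minimize the sum of their local objectives on $\mathbb R^d$, when each objective has its own known strong convexity and smoothness constants. For every connected network and every choice of these constants, we identify exactly the best worst-case convergence factor per communication round in high dimension. It is the root of a scalar equation that can be evaluated by a finite semidefinite program. Every larger factor is achieved by a zeroth-order proximal algorithm with $O(d)$ exact function values per node and $O(d)$ bits per link in each round. No smaller factor is achieved by any randomized protocol with $R$ rounds and $B$-bit messages once $d$ is at least of order $R\log(2RB)$, even if the nodes know their objectives completely. The hidden constants depend on the network, the curvature bounds and the target factor. The equation is explicit on paths, and on grids with identical local constants. On trees, a simple formula gives the optimal exponent within a factor of two.

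## I. INTRODUCTION

This paper studies consensus optimization, in which the nodes of a network seek a common minimizer of the sum of their private objectives by exchanging messages with their neighbors. Many algorithms solve this problem at a linear rate when the objectives are smooth and strongly convex. We ask what the best rate is on a given network with given local curvature bounds.

For first-order methods, the standard answer is due to Scaman *et al.* [2]. Accuracy $\varepsilon$ can be reached in $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds by gossip (see also [3]), or in $O(D\sqrt\kappa\log(1/\varepsilon))$ rounds over a spanning tree. Here $\kappa$ is a condition number of the objectives, $\chi$ is that of the gossip matrix, and $D$ is the diameter. The matching lower bounds choose either the network or the placement of the curvature adversarially. Like the multi-round bounds of [4], they also confine the iterates to certain linear spans. Later work optimizes the communication weights of given algorithms [5], and proves lower bounds for time-varying networks with nonuniform convexity [6] and for bandwidth-limited networks [7]. These results do not determine the best rate for a given network and given local constants.

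Second-order methods, including ESOM [8] and SoPro [9], also use local Hessians. Wang, Ou and Lu [1] brought this idea to the zeroth-order setting with ZoPro, a proximal algorithm that estimates gradients and Hessians from function values. Their analysis carries a separate pair of constants $(m_i,M_i)$ for each node, and they discuss qualitatively how the curvature bounds and the topology affect the speed. This raises two questions. What is the true dependence of the rate on these data? How much can richer local information improve it?

We answer both questions for worst-case communication in high dimension, assuming that the network and the constants are known to the nodes.

1. We define a number $\theta^*\in(0,1)$ from the hop distances and the constants $(m_i,M_i)$. A zeroth-order filtered proximal algorithm, called ZoFP, converges to the exact optimum with any factor $\theta>\theta^*$ per round.
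2. No protocol achieves a factor $\theta<\theta^*$ once the dimension is large enough. The protocol may perform arbitrary local computation, and its messages may be long enough to contain entire Hessians.
3. We give explicit equations for $\theta^*$ on paths and on grids with identical constants. We determine $\log(1/\theta^*)$ within a factor of two on trees, and within $O(\sqrt{\log N})$ on every $N$-node graph as the condition number tends to infinity.

To our knowledge, an exact network-by-network characterization was not previously available, even for span-restricted methods.

Several ingredients have precedents. Small-gain analysis of optimization algorithms appears in [10], and [11] uses Nevanlinna–Pick interpolation to optimize a class of distributed gradient algorithms. Our duality step is related to the necessity of scaled small-gain conditions in robust control [12], [13]. Our entropy argument adapts the one used for pointer chasing [14], and our explicit filters use the scattering transformation [16]. The main new step converts the nonexistence of a fast *linear filter* into objectives that are hard for *every* protocol.

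Section II formulates the problem and Section III develops ZoFP. Section IV states the results, Section V works out examples, and Section VI concludes. The proofs are in the Appendix.

**Notations and definitions:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, $A^\dagger$ for the pseudo-inverse and $\mathrm{TV}$ for total variation distance. Logarithms are natural. A differentiable function $f$ is $m$-strongly convex and $M$-smooth if $f-\frac m2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-f$ are convex. For a matrix function analytic in the unit disc, $\|K\|_\infty=\sup_{|z|<1}\|K(z)\|$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the network, the numbers $m_i,M_i$ and the target factor $\theta$. Their values may change between occurrences.

## II. PROBLEM FORMULATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge2$ nodes. Denote its neighbor sets by $\mathcal N_i$, its hop distances by $\ell_{ij}$ and its diameter by $D$. The nodes solve

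$$\operatorname*{minimize}_{x\in\mathbb R^d}\ \sum_{i\in\mathcal V}f_i(x).\tag{1}$$

**Assumption 1.** Each $f_i$ is $m_i$-strongly convex and $M_i$-smooth, where $0<m_i<M_i$, and $\|\nabla f_i(0)\|\le1$.

The last condition only fixes the scale. It places the unique minimizer $x^*$ in the ball of radius $N/\sum_i m_i$ about the origin.

An *$(R,B)$-protocol* runs for $R$ synchronous rounds. In each round, every node sends at most $B$ bits to each neighbor. Afterwards, node $i$ outputs $\hat x_i\in\mathbb R^d$. Its messages and output may be arbitrary measurable functions of the whole objective $f_i$, the messages it has received, and a shared random seed. All nodes know $\mathcal G$ and all the constants $m_i,M_i$.

The constants will enter the rate through

$$L_i=M_i-m_i,\qquad \pi_i=\frac{L_i}{\sum_jL_j},\qquad \kappa=\frac{\sum_iM_i}{\sum_im_i},\qquad \beta=\frac{\kappa-1}{\kappa+1}.$$

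Let $q\in\mathbb R^N$ be the unit vector with entries $q_i=\sqrt{\pi_i}$.

## III. ALGORITHM DEVELOPMENT

### A. Fixed-Point Form

Define

$$\Delta_i(x)=\frac{(M_i+m_i)x-2\nabla f_i(x)}{L_i}.$$

Under Assumption 1, $\Delta_i$ is nonexpansive. The optimality condition for (1) is equivalent to

$$x^*=\beta\sum_{j}\pi_j\Delta_j(x^*).\tag{2}$$

Node $i$ must therefore track a weighted average whose $j$-th term reaches it with delay $\ell_{ij}$.

Call an $N\times N$ matrix power series $K(z)=\sum_{s\ge0}K^sz^s$ *causal* if its coefficients satisfy $K^s_{ij}=0$ whenever $s<\ell_{ij}$. By the triangle inequality, products of causal series are causal. For $\theta\in(0,1)$, let

$$\nu(\theta)=\inf\big\{\|K\|_\infty:\ K\text{ is a real causal polynomial},\ K(\theta)=qq^T\big\}.\tag{3}$$

Suppose that $0<\theta_0<\theta<1$ and $\beta\nu(\theta_0)<1$. Choose a real causal polynomial $K$ with $K(\theta_0)=qq^T$ and $g:=\beta\|K\|_\infty<1$, and set

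$$w^s_{ij}=\beta\,\theta_0^s\,K^s_{ij}\,q_j/q_i .\tag{4}$$

Then $\sum_sw_{ij}^s=\beta\pi_j$, the matrix $w^0$ is diagonal, and $|w^0_{ii}|\le g$. We will approximate the recursion

$$x_i^k=\sum_{j}\sum_{s\ge\ell_{ij}}w^s_{ij}\,y_j^{k-s},\qquad y_i^k=\Delta_i(x_i^k).\tag{5}$$

The term $s=0$ makes (5) an implicit local step of proximal type. When $w^0_{ii}\neq0$, it asks for the stationary point of $f_i$ plus a quadratic.

### B. Zeroth-Order Oracle

At iteration $k$, node $i$ replaces $\nabla f_i$ in $\Delta_i$ by coordinatewise forward differences with step

$$\mu_i^k=\frac{(1-g)L_i\theta^k}{16M_i\sqrt d}.$$

Call the resulting map $\widetilde\Delta_i^k$. One evaluation costs $d+1$ function values. Each partial derivative has error at most $M_i\mu_i^k/2$, so

$$\|\widetilde\Delta_i^k(x)-\Delta_i(x)\|\le(1-g)\theta^k/16\qquad\text{for all }x.\tag{6}$$

### C. ZoFP Algorithm

**Algorithm 1: Zeroth-Order Filtered Proximal Algorithm (ZoFP)**

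*Initialization.* The nodes agree on $\theta$, $g$ and the weights (4), and set $y_j^k=0$ for $k<0$.

*For $k=0,1,\dots$, each node $i$ does the following.*

1. Form $p=\sum_j\sum_{s\ge1}w^s_{ij}y_j^{k-s}$.
2. Starting from $y=y_i^{k-1}$, repeat $y\leftarrow\widetilde\Delta_i^k(p+w_{ii}^0y)$ until $\|y-\widetilde\Delta_i^k(p+w_{ii}^0y)\|\le\theta^k/4$.
3. Round $y-y_i^{k-1}$ to a nearest point of $\frac{\theta^k}{2\sqrt d}\mathbb Z^d$, and add the result to $y_i^{k-1}$ to obtain $y_i^k$. Set $x_i^k=p+w_{ii}^0y_i^k$.
4. In round $k+1$, send the increments $y_j^{k-\ell_{ij}}-y_j^{k-\ell_{ij}-1}$, $j\in\mathcal V$, to all neighbors.

By induction, node $i$ knows $y_j^s$ for all $j\ne i$ and $s\le k-\ell_{ij}$ when iteration $k$ begins. Hence $x_i^k$ is available after $k$ rounds. Each message contains at most $N$ quantized vectors.

## IV. CONVERGENCE ANALYSIS

We begin with the properties of $\nu$. Let $A_\theta$ be the $(D+1)\times(D+1)$ matrix with subdiagonal $(1,\dots,1,\sqrt{1-\theta^2})$, last diagonal entry $\theta$, and zeros elsewhere.

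**Proposition 1.** *The function $\nu$ is continuous and strictly decreasing on $(0,1)$, with limits $\infty$ at $0$ and $1$ at $1$. Moreover,*

$$\nu(\theta)=\min\Big\{\Big\|\sum_{s=0}^DK^s\otimes (A_\theta)^s\Big\|:\ K^s_{ij}=0\text{ for }s<\ell_{ij},\ \ \sum_{s=0}^D\theta^sK^s=qq^T\Big\}.\tag{7}$$

*Proof.* See Appendix A. ∎

Problem (7) is a finite semidefinite program. Define $\theta^*\in(0,1)$ and $\gamma^*$ by

$$\boxed{\ \nu(\theta^*)=\frac{\kappa+1}{\kappa-1}\ },\qquad \gamma^*=\log\frac1{\theta^*}.\tag{8}$$

The next two theorems show that $\theta^*$ is the optimal convergence factor.

**Theorem 1.** *For every $\theta\in(\theta^*,1)$, the parameters of ZoFP can be chosen so that, in every dimension and for all objectives satisfying Assumption 1,*

$$\max_i\|x_i^k-x^*\|\le C\theta^k\qquad\text{for all }k\ge0.$$

*In each iteration, every node uses at most $Cd$ exact function values and sends at most $Cd$ bits to each neighbor.*

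*Proof.* See Appendix B. ∎

**Theorem 2.** *For every $\theta\in(0,\theta^*)$, there are $C,c>0$ with the following property. Let $R,B\ge1$ and $d\ge CR\log(2RB)$. For every $(R,B)$-protocol, there are infinitely differentiable objectives satisfying Assumption 1 on which*

$$\max_i\|\hat x_i-x^*\|\ge c\,\theta^R$$

*with probability at least $0.9$.*

*Proof.* See Appendix C. ∎

For example, let $d\ge\log^2(1/\varepsilon)$ and $B=d^{\,p}$ for a fixed $p\ge2$. Both theorems then apply for $R=O(\log(1/\varepsilon))$ and small $\varepsilon$. The least number of rounds that guarantees error $\varepsilon$ with probability $1/2$ is therefore

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\gamma^*}\qquad(\varepsilon\to0).$$

In this regime, gradients, Hessians and even full knowledge of the local objectives give no better leading term than function values do. The hard instance depends on $R$. Theorem 2 thus does not exclude eventual superlinear convergence on a fixed instance, or gains under additional regularity of the Hessians.

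We next describe how the objectives and the topology determine $\gamma^*$. A map $\varphi$ on $\mathcal V$ is *1-Lipschitz* if $\|\varphi_i-\varphi_j\|\le1$ on every edge. Its variance is $\mathrm{Var}_\pi\varphi=\frac12\sum_{i,j}\pi_i\pi_j\|\varphi_i-\varphi_j\|^2$. Let $\sigma_1^2$ be the largest variance of a real-valued 1-Lipschitz map, which is a weighted form of the spread constant [17]. Let $\sigma_2^2$ be the same maximum over maps into Euclidean space, as in [18].

**Theorem 3.** *Write $\theta=e^{-\gamma}$.*

*(i) On the path $1,\dots,N$, with arbitrary local constants,*

$$\nu(\theta)^2=\sum_{i,j}\pi_i\pi_j\cosh\big(2\gamma(i-j)\big).$$

*On the $n_1\times\dots\times n_p$ grid with equal $L_i$,*

$$\nu(\theta)=\prod_{l=1}^p\frac{\sinh(n_l\gamma)}{n_l\sinh\gamma}.$$

*(ii) For a node $o$ of any graph, let $\gamma_o>0$ solve*

$$\sum_iL_i\sinh^2(\gamma_o\ell_{io})=\sum_im_i.$$

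*Then $\gamma^*\ge\gamma_o$. If $\mathcal G$ is a tree and every component of $\mathcal G-o$ has $\pi$-weight at most $1/2$, then also $\gamma^*\le2\gamma_o$. Every tree has such a node.*

*(iii) On every graph, $\gamma^*\le\sqrt\kappa/((\kappa-1)\sigma_1)$. For fixed $\mathcal G$ and $\pi$,*

$$\liminf_{\kappa\to\infty}\sqrt\kappa\,\gamma^*\ge1/\sigma_2.$$

*Moreover, $\sigma_1\le\sigma_2\le C_0\sqrt{\log N}\,\sigma_1$ for an absolute constant $C_0$.*

*Proof.* See Appendix D. ∎

By (8), once the widths $L_i=M_i-m_i$ are fixed, only the total strong convexity $\sum_im_i$ matters. The locations of the widths do matter, and the rate is slow when they are spread far apart in the network.

## V. EXAMPLES

### A. Exact Rates

On the hypercube with $2^p$ nodes and identical constants, Theorem 3(i) gives

$$(\cosh\gamma^*)^p=\frac{\kappa+1}{\kappa-1}.$$

For two nodes, this yields $\theta^*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. On the $n\times n$ grid with identical constants, $1/\gamma^*\sim\sqrt{\kappa(n^2-1)/6}$ as $\kappa\to\infty$.

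On a path, let $\pi$ concentrate equally on two nodes at distance $\ell$. In the limit, $\cosh(\ell\gamma^*)=(\kappa+1)/(\kappa-1)$. Permuting the local constants along a fixed path can therefore change the optimal exponent by a factor approaching $N-1$.

### B. Comparison with Existing Bounds

Take an $N$-node graph formed by attaching a path of length $\ell=\lfloor N^{1/3}\rfloor$ to a node $o$ of a clique. Give all nodes the same constants, with $\kappa\ge\ell^2$. Since $\sum_i\pi_i\ell_{io}^2\le2$ and $\sinh^2x\le2x^2$ on $[0,1]$, Theorem 3(ii) gives

$$1/\gamma^*\le2\sqrt\kappa.$$

On this graph $D\ge\ell$, and the Chebyshev diameter bound [19] gives $\sqrt\chi=\Omega(D/\log N)$ for every gossip matrix. The coefficients of $\log(1/\varepsilon)$ in the guarantees of [2], [3] are thus larger than the optimal one by a factor $\Omega(N^{1/3}/\log N)$.

## VI. CONCLUSION

We have determined the optimal worst-case linear rate of smooth strongly convex consensus optimization in high dimension, for every known undirected network and all known local curvature bounds. A zeroth-order proximal algorithm approaches this rate arbitrarily closely, and no protocol with polynomially long messages improves on it. Our algorithm relays up to $N$ vectors per link in each round, and we have not optimized the constants in front of the rate. Whether one vector per link suffices on every graph remains open.

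## VII. APPENDIX

### A. Proof of Proposition 1

For $X\in\mathbb C^{N\times N}$, let $\|X\|_\theta$ be the infimum of $\|K\|_\infty$ over complex causal polynomials with $K(\theta)=X$. The maximum principle and the choice $K(z)=(z/\theta)^DX$ give

$$\|X\|\le\|X\|_\theta\le\theta^{-D}\|X\|.\tag{9}$$

Hence $\|\cdot\|_\theta$ is a norm. Averaging $K(z)$ with $\overline{K(\bar z)}$ shows that $\nu(\theta)=\|qq^T\|_\theta$.

The infimum is unchanged if all bounded analytic causal $K$ are allowed. Indeed, replace $K$ by a long Taylor polynomial of $K(rz)$ with $r<1$ close to $1$, and correct the small error $X'$ at $\theta$ by adding $(z/\theta)^DX'$. The same correction, together with Cauchy's estimate on $K'$, shows that $\nu$ is continuous.

Let $\varphi$ be real and 1-Lipschitz, and put $\Phi=\operatorname{diag}(\varphi)$. For a causal polynomial $K$, the entries of $e^{-w\Phi}K(e^{-w})e^{w\Phi}$ are finite combinations of functions $e^{-aw}$ with $a\ge0$. This matrix function is therefore bounded on $\operatorname{Re}w\ge0$, and its norm is at most $\|K\|_\infty$ on the imaginary axis. The maximum principle at $w=\gamma=\log(1/\theta)$ gives

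$$\nu(\theta)^2\ge\|e^{-\gamma\Phi}q\|^2\|e^{\gamma\Phi}q\|^2=\sum_{i,j}\pi_i\pi_j\cosh\big(2\gamma(\varphi_i-\varphi_j)\big).\tag{10}$$

A nonconstant $\varphi$ shows that $\nu>1$ and that $\nu\to\infty$ as $\theta\to0$. By (9), $\nu\to1$ as $\theta\to1$.

Now let $\theta<\theta'$, and let $K$ be feasible in (3). For unit vectors $u,v$, the function $u^*K(z)v/\|K\|_\infty$ has modulus at most $1$ on the disc and at most $1/\nu(\theta)<1$ at $\theta$. By the Schwarz–Pick lemma, its modulus on $|z|\le\theta/\theta'$ is at most some $r<1$ independent of $K,u,v$. Since $K(\theta z/\theta')$ is feasible at $\theta'$, we get $\nu(\theta')\le r\nu(\theta)$.

Finally, let $\mathcal B(z)=z^D(z-\theta)/(1-\theta z)$. The matrix form of Sarason's theorem [20] states that

$$\min_{G\in H^\infty}\|K+\mathcal BG\|_\infty=\Big\|\sum_sK^s\otimes A^s\Big\|,$$

where $A$ is multiplication by $z$ compressed to $H^2\ominus\mathcal BH^2$. In the orthonormal basis $1,z,\dots,z^{D-1},z^D\sqrt{1-\theta^2}/(1-\theta z)$, this operator is $A_\theta$. Adding a multiple of $\mathcal B$ preserves causality and the value at $\theta$, and can reduce any polynomial to degree at most $D$. This proves (7). ∎

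### B. Proof of Theorem 1

Take $\theta_0=(\theta+\theta^*)/2$. Then $\beta\nu(\theta_0)<1$, so the weights (4) exist.

By (6), the successive residuals $r_0,r_1,\dots$ tested in Step 2 satisfy $r_{l+1}\le gr_l+(1-g)\theta^k/8$. Hence

$$r_l\le g^lr_0+\theta^k/8,\tag{11}$$

and the loop terminates. Its final residual for the exact map $\Delta_i$ is at most $\theta^k/2$. Rounding moves $y$ by at most $\theta^k/4$, so

$$\|y_i^k-\Delta_i(x_i^k)\|\le\theta^k.\tag{12}$$

Put $y_i^*=\Delta_i(x^*)$, so that $\|y_i^*\|\le\|x^*\|+2/L_i\le C$. Define

$$X_i^k=q_i\theta_0^{-k}(x_i^k-x^*)\quad(k\ge0),\qquad Y_i^k=q_i\theta_0^{-k}(y_i^k-y_i^*)\quad(k\in\mathbb Z).$$

The first equation of (5) holds exactly. With (2) and (4), it gives

$$X^k=\beta\sum_s(K^s\otimes I_d)Y^{k-s}.$$

Write $\|\cdot\|_I$ for the $\ell_2$ norm over times in $I$. Since $y^k=0$ for $k<0$, we have $\|Y\|_{(-\infty,-1]}\le C$. Parseval's identity, nonexpansiveness and (12) give, for every $R\ge0$,

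$$\|X\|_{[0,R]}\le g\|Y\|_{(-\infty,R]}\le g\Big(C+\|X\|_{[0,R]}+\Big(\sum_{k=0}^R(\theta/\theta_0)^{2k}\Big)^{1/2}\Big).$$

Since $g<1$, it follows that $\|X^R\|\le C(\theta/\theta_0)^R$. This is the claimed error bound.

By (12), also $\|y_i^k-y_i^*\|\le C\theta^k$. Thus $\|y_i^k-y_i^{k-1}\|\le C\theta^k$, and the initial residual in Step 2 is at most $C\theta^k$. By (11), that step uses at most $C$ oracle calls.

Each increment is represented by an integer vector of Euclidean norm at most $C\sqrt d$, and hence of $\ell_1$ norm at most $Cd$. A signed unary code transmits it in $Cd$ bits. ∎

### C. Proof of Theorem 2

Fix $\theta<\theta^*$ and write $\nu=\nu(\theta)$, so that $\beta\nu>1$. We first obtain a Gaussian process that is hard to track. We then encode it in convex objectives and show that a protocol can learn it only gradually.

#### 1) A process that is hard to track

Let $(u_{j,s})_{j\in\mathcal V,s\in\mathbb Z}$ be a centered real Gaussian process, stationary in $s$. Put $v_i=\mathbf Eu_{i,0}^2$ and

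$$\epsilon_i^2=\inf\Big\{\mathbf E\Big(\sum_j\sum_{s\ge\ell_{ij}}h_j^su_{j,-s}\Big)^2:\ \sum_{s\ge\ell_{ij}}h_j^s\theta^s=\pi_j\text{ for all }j\Big\},\tag{13}$$

where the coefficients $h_j^s$ are real and finitely supported.

**Lemma 1.** *There is such a process with $\sum_iv_i=1$ and $\epsilon_i^2\ge\nu^2v_i$ for every $i$.*

*Proof.* We first show that diagonal scaling cannot reduce $\nu$. The norm $\|\cdot\|_\theta$ is invariant under multiplication by diagonal unitary matrices. It is also invariant under transposition, because $\ell_{ij}=\ell_{ji}$. For a positive diagonal matrix $E$, the function $w\mapsto E^wqq^TE^{-w}$ therefore has the same norm at all points of the two lines $\operatorname{Re}w=\pm1$. The three-lines theorem gives

$$\|Eqq^TE^{-1}\|_\theta\ge\nu.\tag{14}$$

Let $\mathcal C$ be the set of stationary covariance kernels with $\sum_iv_i=1$. It is convex, and compact under pointwise convergence. We use Fan's minimax theorem [21]: maximization over a compact convex set commutes with infimization over a convex set if the function is concave and upper semicontinuous in the first variable and convex in the second.

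Fix weights $\lambda_i>0$, and let $\Lambda=\operatorname{diag}(\lambda)$. Feasible coefficients in (13), one family for each $i$, form the rows of a causal polynomial $H$ with $H(\theta)=\mathbf 1\pi^T$. Applying (14) with $E=\operatorname{diag}(\sqrt{\lambda_i}/q_i)$ gives $\|\Lambda^{1/2}H\Lambda^{-1/2}\|_\infty\ge\nu$. So there are $|z|=1$ and a unit vector $w\in\mathbb C^N$ with

$$\sum_i\lambda_i|(H(z)w)_i|^2\ge\nu^2\sum_i\lambda_i|w_i|^2.$$

Consider $u_{j,s}=\operatorname{Re}(\zeta w_jz^{-s})$, where $\zeta$ has independent standard normal real and imaginary parts. Its kernel lies in $\mathcal C$, with $v_i=|w_i|^2$. For row $i$ of $H$, the expectation in (13) equals $|(H(z)w)_i|^2$.

This expectation is affine and continuous in the kernel, and convex in $H$. The rows of $H$ can be chosen independently, so the minimax theorem gives

$$\max_{\mathcal C}\sum_i\lambda_i(\epsilon_i^2-\nu^2v_i)\ge0.$$

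Each $\epsilon_i^2$ is an infimum of continuous affine functions of the kernel, and so is concave and upper semicontinuous. A second application of the theorem, with $\lambda$ in the open probability simplex, completes the proof. ∎

Take this process and regard its variables as vectors in $L^2$. Define

$$e_{j,s}=\theta^su_{j,s},\qquad \bar y_j=e_{j,-D},\qquad \bar x=\beta\sum_j\pi_j\bar y_j,$$

and, for $k\ge0$,

$$V_{i,k}=\operatorname{span}\{\bar y_j-e_{j,s}:\ j\in\mathcal V,\ -D\le s\le k-\ell_{ij}\}.$$

The triangle inequality gives

$$V_{j,k}\subseteq V_{i,k+1}\qquad\text{for }j\in\mathcal N_i\cup\{i\}.\tag{15}$$

The elements of $\bar x-V_{i,k}$ are exactly the sums $\beta\sum_j\sum_{s=-D}^{k-\ell_{ij}}a_j^se_{j,s}$ with $\sum_sa_j^s=\pi_j$ for all $j$. Set $h_j^s=\theta^{-s}a_j^{k-s}$ and use stationarity and Lemma 1. This gives the first inequality in

$$\beta\nu\sqrt{v_i}\,\theta^k\le\operatorname{dist}(\bar x,V_{i,k})\le\theta^{k-D},\qquad \operatorname{dist}(\bar y_i,V_{i,k})\le\sqrt{v_i}\,\theta^k.\tag{16}$$

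The second follows by placing the weight $\pi_j$ at $s=k-\ell_{ij}$. The third holds because $\bar y_i-e_{i,k}\in V_{i,k}$.

Let $P_{i,k}$ be the orthogonal projection onto $V_{i,k}$ for $0\le k\le R$. Put $P_{i,-1}=0$ and $P_{i,R+1}=I$. For $0\le k\le R+1$, define

$$\xi_{i,k}=(P_{i,k}-P_{i,k-1})\bar x,\qquad \eta_{i,k}=(P_{i,k}-P_{i,k-1})\bar y_i,\qquad \omega_{i,k}=(\xi_{i,k},\eta_{i,k}).$$

For fixed $i$, these pairs are independent and sum to $(\bar x,\bar y_i)$. For $k\le R$, the pairs up to index $k$ have components in $V_{i,k}$, and the later pairs are jointly independent of $V_{i,k}$. By (16), both components of $\omega_{i,k}$ have standard deviation at most $C\theta^k$.

Now take $d$ independent copies of the whole process. Stack the copies of each variable into a vector and multiply it by $c_0/\sqrt d$, where $c_0>0$ is a small constant. We keep the same symbols for these vectors. Distances to $V_{i,k}$ still refer to the scalar process.

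#### 2) The objectives

Fix an integer $n\ge2$. For each node $i$, take a complete $n$-ary tree of depth $R+1$ and choose a uniformly random root-to-leaf path. Label this path with $\omega_{i,0},\dots,\omega_{i,R+1}$. Label every other vertex of depth $k$ with an independent copy of $\omega_{i,k}$. All this additional randomness is independent across nodes.

Let $\mathcal T_i$ be the labeled tree, without any record of the chosen path. Within one tree, the labels are mutually independent and are independent of the chosen path.

**Lemma 2.** *Suppose that $c_0$ is small enough and $d\ge CR\log n$. There are objectives satisfying Assumption 1, with $f_i$ determined by $\mathcal T_i$ and $\|\nabla f_i(0)\|\le1/2$, such that $x^*=\bar x$ with probability at least $0.98$.*

*Proof.* We use the interpolation theorem of [15]. Finitely many points $X_a$, gradients $G_a$ and values $F_a$ are interpolated by a convex $2$-smooth function if and only if

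$$F_a\ge F_b+\langle G_b,X_a-X_b\rangle+\tfrac14\|G_a-G_b\|^2\qquad\text{for all }a,b.$$

The interpolant has an explicit construction, so it can be chosen measurably.

Fix $i$ with $v_i>0$. For a leaf $a$, let $(\xi^a_s,\eta^a_s)$ be the labels on its path, and put

$$X_a=\sum_s\xi^a_s,\qquad Y_a=\sum_s\eta^a_s,\qquad h_a=\sum_{s<s'}\langle\eta^a_s,\xi^a_{s'}\rangle.$$

With $G_a=X_a+Y_a$ and $F_a=h_a+\frac12\|X_a\|^2$, the interpolation condition becomes $Q_{ab}\ge0$, where

$$Q_{ab}=\Big[h_a-h_b-\tfrac12\langle Y_a+Y_b,X_a-X_b\rangle\Big]+\tfrac14\|X_a-X_b\|^2-\tfrac14\|Y_a-Y_b\|^2.$$

Suppose that the last common vertex of $a\ne b$ has depth $k\le R$. The common labels contribute $\langle\sum_{s\le k}\eta_s^a,X_a-X_b\rangle$ both to $h_a-h_b$ and to the subtracted inner product. Hence $Q_{ab}$ involves only labels deeper than $k$.

The bracket is antisymmetric in $a,b$, so its mean is zero. By (16),

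$$\mathbf EQ_{ab}=\frac{c_0^2}2\Big(\operatorname{dist}(\bar x,V_{i,k})^2-\operatorname{dist}(\bar y_i,V_{i,k})^2\Big)\ge\frac{c_0^2}2(\beta^2\nu^2-1)v_i\theta^{2k}.$$

Also, $Q_{ab}$ is an average of $d$ independent, identically distributed Gaussian quadratic forms. Each has subexponential norm at most $C(\sum_{s>k}\theta^s)^2\le C\theta^{2k}$. Bernstein's inequality gives $\mathbf P(Q_{ab}<0)\le e^{-cd}$.

There are at most $Nn^{2(R+1)}$ pairs of leaves. So, with probability at least $0.99$, every node with $v_i>0$ has an interpolant $\psi_i$. If $v_i=0$ or interpolation fails, use the default $\psi_i=\frac12\|\cdot\|^2$. Set

$$f_i(x)=\tfrac12\big(M_i\|x\|^2-L_i\psi_i(x)\big).$$

This function is $m_i$-strongly convex and $M_i$-smooth, and $\Delta_i(x)=\nabla\psi_i(x)-x$.

When interpolation succeeds, the chosen leaf gives $\Delta_i(\bar x)=\bar y_i$. The same equation holds when $v_i=0$, since both sides vanish. Thus (2) gives $x^*=\bar x$.

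On this event, $\|\nabla f_i(0)\|\le\frac{L_i}2(\|\bar x\|+\|\bar y_i\|)$. The right side has mean at most $c_0L_i\theta^{-D}$. For small $c_0$, Markov's inequality bounds all these right sides by $1/2$ with probability at least $0.99$. Finally, any node with $\|\nabla f_i(0)\|>1/2$ switches to the default $\psi_i$. ∎

#### 3) What a protocol can learn

Choose $i_0$ with $v_{i_0}>0$, and put $\delta=c_0\sqrt{v_{i_0}}\,\theta^R$. Convolve each $f_i$ with a smooth probability density supported in a ball of radius $r$ about the origin. This preserves the curvature bounds, changes the gradient by at most $M_ir$, and moves $x^*$ by at most $\kappa r$. Choose $r$ so small that Assumption 1 holds and $\kappa r\le\delta/8$. We run the protocol on these infinitely differentiable objectives.

Fix its random seed. For $k<R$, let $\tau_{i,k}$ be the list of messages sent by node $i$ in round $k+1$. Let $\tau_{i,R}$ be its output, projected onto the ball of radius $N/\sum_jm_j$ and rounded to a fixed $\delta/8$-net of that ball. We treat $\tau_{i,R}$ as a final message.

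There are $J=N(R+1)$ messages. Each takes at most $2^{B'}$ values, where $B'=N(B+1)+CdR$. Order them by $k$, and then by $i$.

Fix the history preceding $\tau_{i,k}$. Let $A$ be the set of trees that would make node $i$ send its earlier messages, given the messages it received. Let $A_\tau\subseteq A$ consist of the trees that make it send $\tau$ next. These sets depend only on the $\tau_{j,s}$ with $j\in\mathcal N_i\cup\{i\}$ and $s<k$.

Write $\omega'=(\omega_{i,s})_{s\le k}$ and $\omega''=(\omega_{i,s})_{s>k}$. The trees are conditionally independent given the Gaussian process. Hence the law of $\tau_{i,k}$, given that process and the history, is

$$p(\tau)=\frac{\mathbf P(\mathcal T_i\in A_\tau\mid\omega',\omega'')}{\mathbf P(\mathcal T_i\in A\mid\omega',\omega'')}.$$

Define an *ideal run* in which each message is instead drawn, with fresh randomness, from

$$\tilde p(\tau)=\frac{\alpha(A_\tau)}{\alpha(A)},\qquad \alpha(A)=\mathbf P(\mathcal T_i\in A\mid\omega').$$

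In either formula, use a fixed message if the denominator vanishes.

By (15) and induction, the ideal message $\tau_{i,k}$ and the messages determining $A$ and $A_\tau$ depend only on the variables in $V_{i,k}$ and the fresh randomness. Therefore, in the ideal run,

$$\omega''\text{ is independent of these messages and the variables in }V_{i,k},\text{ taken jointly.}\tag{17}$$

**Lemma 3.** *If $n\ge CJ^3B'$, the joint laws of the Gaussian process and the messages in the real and ideal runs are within total variation distance $0.02$.*

*Proof.* Fix $(i,k)$ and condition on $\omega'$. Let $\rho$ be the law of $\omega''$. For a fixed set $A$ of trees with $\alpha(A)>0$, let $\rho_A$ be the law of $\omega''$ conditioned also on $\mathcal T_i\in A$. We claim that

$$\mathrm{TV}(\rho_A,\rho)\le\sqrt{\frac{\log(1/\alpha(A))}{2n}}.\tag{18}$$

Consider the depth-$k$ vertex of the chosen path. Through each of its $n$ children, draw a uniformly random path to a leaf. The resulting label sequences $Z_1,\dots,Z_n$ are independent with law $\rho$. We may take $\omega''=Z_I$, where $I$ is uniform and independent of the tree and these paths.

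Conditioning on $\mathcal T_i\in A$ gives $(Z_1,\dots,Z_n)$ relative entropy at most $\log(1/\alpha(A))$ with respect to $\rho^{\otimes n}$. Relative entropy is superadditive for a product reference measure, and it is convex. So $Z_I$ has relative entropy at most $\log(1/\alpha(A))/n$ with respect to $\rho$. Pinsker's inequality proves (18).

Given $\omega'$ and $\mathcal T_i\in A$, the joint law of $\omega''$ and the next message can be written in two ways:

$$\rho_A(d\omega'')\,p(\tau)=\tilde p(\tau)\,\rho_{A_\tau}(d\omega'').$$

Use the triangle inequality, then (18), Jensen's inequality, and the bound $B'$ on the entropy of $\tilde p$. This gives

$$\begin{aligned}\mathbf E_{\omega''\sim\rho}\mathrm{TV}(p,\tilde p)&\le\mathrm{TV}(\rho,\rho_A)+\sum_\tau\tilde p(\tau)\,\mathrm{TV}(\rho_{A_\tau},\rho)\\&\le\sqrt{\frac{2(\log(1/\alpha(A))+B')}{n}}.\end{aligned}\tag{19}$$

Put $\alpha_0=2^{-JB'}/(100J)$. For each fixed history,

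$$\mathbf P\big(\mathcal T_i\in A,\ \alpha(A)<\alpha_0\big)\le\alpha_0.$$

There are at most $2^{JB'}$ histories. The real run therefore reaches this step with $\alpha(A)<\alpha_0$ with probability at most $1/(100J)$.

Couple the two runs using the same Gaussian process and a maximal coupling at each step. The probability that they first differ at $(i,k)$ is at most

$$\frac1{100J}+\mathbf E_{\rm ideal}\big[\mathbf 1_{\{\alpha(A)\ge\alpha_0\}}\mathrm{TV}(p,\tilde p)\big].$$

By (17) and (19), the expectation is at most $C\sqrt{JB'/n}$. This is at most $1/(100J)$ for the stated $n$. Summing over the $J$ steps proves the lemma. ∎

#### 4) Completion of the proof

Take $n=\lceil CJ^3B'\rceil$. Lemma 2 then requires $d\ge CR\log(2RBd)$. This follows from $d\ge CR\log(2RB)$ after enlarging the latter constant.

We have $\bar x=P_{i_0,R}\bar x+\xi_{i_0,R+1}$. In the ideal run, (17) shows that the last term is independent of $(P_{i_0,R}\bar x,\tau_{i_0,R})$. It is a centered isotropic Gaussian vector, and its mean squared norm is at least $\delta^2$ by (16).

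Among balls of a given radius, the centered ball has the largest probability under this Gaussian law. Chebyshev's inequality for the squared norm therefore gives

$$\mathbf P_{\rm ideal}\big(\|\tau_{i_0,R}-\bar x\|\le\delta/2\big)\le\frac{32}{9d}\le0.01.$$

By Lemmas 2 and 3, the real run satisfies both $\|\tau_{i_0,R}-\bar x\|>\delta/2$ and $\|x^*-\bar x\|\le\delta/8$ with probability at least $0.95$. Projection cannot increase the distance to $x^*$, and rounding changes it by at most $\delta/8$. Hence $\|\hat x_{i_0}-x^*\|\ge\delta/4$ on this event.

This holds for every seed. Averaging over the seed and then fixing the objectives proves Theorem 2. ∎

### D. Proof of Theorem 3

All lower bounds on $\nu$ will come from (10). The upper bounds use the following scattering transformation.

**Lemma 4.** *Let $T=\operatorname{diag}(t_i)$ with $0<t_i<1$. Let $y$ be the positive unit vector with $y_i^2$ proportional to $\pi_i(t_i^{-1}-t_i)$. Suppose that a causal analytic $S$ satisfies*

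$$\|S\|_\infty\le1,\qquad S(\theta)=T^{1/2}(2yy^T-I)T^{1/2}.$$

*Then $\nu(\theta)\le\frac12\sum_i\pi_i(t_i+t_i^{-1})$.*

*Proof.* Put $E=(I-T^2)^{1/2}$ and $F=E^{-1}(S+T)(I+TS)^{-1}E$. The Neumann series shows that $F$ is analytic and causal. For every vector $b$,

$$\|E^{-1}(S+T)b\|^2-\|E^{-1}(I+TS)b\|^2=\|Sb\|^2-\|b\|^2\le0.$$

Hence $\|F\|_\infty\le1$.

Let $a=2/\sum_i\pi_i(t_i^{-1}-t_i)$. At $z=\theta$,

$$S+T=aEqq^TE,\qquad I+TS=E(I+aTqq^T)E.$$

Therefore

$$F(\theta)=\frac{a\,qq^T}{1+a\,q^TTq}=\frac{2\,qq^T}{\sum_i\pi_i(t_i+t_i^{-1})}.$$

Rescaling $F$ proves the lemma. ∎

*Proof of (i).* On a path, (10) with $\varphi_i=i$ gives the lower bound. For the upper bound, let $x_0\in(1,N)$ minimize $\sum_i\pi_i\cosh(2\gamma(i-x_0))$. The minimum equals

$$\Big(\sum_i\pi_ie^{2\gamma i}\sum_j\pi_je^{-2\gamma j}\Big)^{1/2},$$

which is the claimed value of $\nu$. Both this value and $\nu$ are continuous in $\pi$. We may therefore assume that $x_0=k+a$, with $k$ an integer and $0<a<1$.

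Set $t_i=\theta^{2|i-x_0|}$. Stationarity of $x_0$ says that $y=(y_L,y_R)/\sqrt2$, where $y_L$ and $y_R$ are unit vectors indexed by $i\le k$ and $i>k$. Let $Z(z)$ be diagonal, with entries $z^{k-i}$ for $i\le k$ and $z^{i-k-1}$ for $i>k$. Define

$$S(z)=Z(z)\begin{pmatrix}\theta^{2a}(y_Ly_L^T-I)&z\,y_Ly_R^T\\ z\,y_Ry_L^T&\theta^{2-2a}(y_Ry_R^T-I)\end{pmatrix}Z(z).$$

This polynomial is causal and has the value required by Lemma 4 at $\theta$. The middle matrix acts as $z$ times a swap on the span of $(y_L,0)$ and $(0,y_R)$, and as a contraction on its orthogonal complement. Thus $\|S\|_\infty\le1$, and Lemma 4 proves the path formula.

For a uniform path on $n$ nodes, the formula reduces to $\sinh(n\gamma)/(n\sinh\gamma)$. On a grid, distances add over the coordinates, so the Kronecker product of path filters is causal. This gives the product formula as an upper bound. Taking $\varphi$ to be the sum of the coordinates in (10) gives equality.

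*Proof of (ii).* Choose $t_i<\theta^{2\ell_{io}}$, and put

$$Z(z)=\operatorname{diag}\big(t_i^{1/2}(z/\theta)^{\ell_{io}}\big),\qquad S=Z(2yy^T-I)Z.$$

This function is contractive, and it is causal because $\ell_{io}+\ell_{jo}\ge\ell_{ij}$. Apply Lemma 4 and let $t_i\uparrow\theta^{2\ell_{io}}$ to obtain

$$\nu(e^{-\gamma})\le\sum_i\pi_i\cosh(2\gamma\ell_{io}).$$

The right side equals $1/\beta$ at $\gamma=\gamma_o$. Hence $\gamma^*\ge\gamma_o$.

On a tree, any node minimizing $\sum_i\pi_i\ell_{io}$ has the stated property, since moving into a component of weight above $1/2$ would decrease this sum. Given a node $o$ with that property, assign an independent random sign to each component of $\mathcal G-o$, and let $\varphi_i=\pm\ell_{io}$ accordingly.

Unless $i$ and $j$ lie in the same component, $|\varphi_i-\varphi_j|=\ell_{io}+\ell_{jo}$ with probability at least $1/2$. Also, $\cosh(a+b)-1\ge(\cosh a-1)+(\cosh b-1)$ for $a,b\ge0$. Since each component has weight at most $1/2$, averaging (10) gives

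$$\nu(e^{-\gamma})^2\ge1+\frac12\sum_i\pi_i\big(\cosh(2\gamma\ell_{io})-1\big)=\sum_i\pi_i\cosh^2(\gamma\ell_{io}).$$

At $\gamma=2\gamma_o$, Jensen's inequality bounds the right side below by $\beta^{-2}$. Hence $\gamma^*\le2\gamma_o$.

*Proof of (iii).* By (10), $\nu(e^{-\gamma})^2\ge1+4\gamma^2\sigma_1^2$. Since $\beta^{-2}-1=4\kappa/(\kappa-1)^2$, this proves the upper bound on $\gamma^*$.

Let $\varphi$ be a Euclidean 1-Lipschitz map of variance $\sigma_2^2$, and let $\xi$ be a standard Gaussian vector. Then

$$\sigma_2^2=\mathbf E\,\mathrm{Var}_\pi\langle\xi,\varphi\rangle\le\sigma_1^2\,\mathbf E\max_{\{i,j\}\in\mathcal E}\langle\xi,\varphi_i-\varphi_j\rangle^2\le C_0^2\sigma_1^2\log N.$$

The inequality $\sigma_1\le\sigma_2$ is immediate.

It remains to prove the limit inequality. The maximization defining $\sigma_2^2$ is a strictly feasible semidefinite program in the Gram matrix of $\varphi$. Its dual provides edge weights $c_{ij}\ge0$ with

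$$\sum_{\{i,j\}\in\mathcal E}c_{ij}=\sigma_2^2,\qquad \sum_{\{i,j\}\in\mathcal E}c_{ij}(\varphi_i-\varphi_j)^2\ge\mathrm{Var}_\pi\varphi\quad\text{for all real }\varphi.$$

With $\mathbf e_i$ the coordinate vectors, define

$$A_\pm=\sum_{\{i,j\}\in\mathcal E}c_{ij}\Big(\frac{\mathbf e_i}{q_i}\pm\frac{\mathbf e_j}{q_j}\Big)\Big(\frac{\mathbf e_i}{q_i}\pm\frac{\mathbf e_j}{q_j}\Big)^T.$$

Then $A_-q=0$, $A_-\succeq I-qq^T$ and $q^TA_+q=4\sigma_2^2$. Put $\zeta=(1-z)/(1+z)$ and

$$Y(z)=\frac{\zeta A_++\zeta^{-1}A_-}{2\sigma_2},\qquad S_0=2(I+Y)^{-1}-I.$$

The off-diagonal entries of $Y$ are supported on edges and are multiples of $\zeta-\zeta^{-1}=-4z/(1-z^2)$. Thus $Y$ is causal. Since $I+Y(0)$ is an invertible diagonal matrix, $S_0$ is causal too.

In the disc, $\operatorname{Re}\zeta>0$, so $Y+Y^*\succeq0$ and $\|S_0\|_\infty\le1$. Being rational and bounded, $S_0$ is analytic near the closed disc. Block inversion on $\operatorname{span}(q)\oplus q^\perp$ gives, near $z=1$,

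$$S_0=2qq^T-I+4\sigma_2\zeta\,(A_-^\dagger-qq^T)+O(\zeta^2).$$

Hence $\|S_0'(1)\|\le2\sigma_2$.

Fix $a\in(0,1)$ and let $S_1(z)=(1-a+az)S_0(z)$. Then $\|S_1'(1)\|\le2\sigma_2+a$, and $\|S_1(z)\|<1$ at every point of the unit circle except $1$. Use the derivative bound near $1$ and compactness elsewhere. For all sufficiently small $\gamma$, this gives

$$\sup_{|z|\le e^\gamma}\|S_1(z)\|\le e^{2(\sigma_2+a)\gamma}.$$

Apply Lemma 4 with $t_i=t=e^{-2(\sigma_2+a)\gamma}$ and $S(z)=tS_1(z/\theta)$. We obtain

$$\nu(e^{-\gamma})\le\cosh\big(2(\sigma_2+a)\gamma\big).$$

As $\kappa\to\infty$, we have $\gamma^*\to0$ and $\nu(e^{-\gamma^*})=1+2/(\kappa-1)$. Therefore $\liminf\sqrt\kappa\,\gamma^*\ge1/(\sigma_2+a)$. Letting $a\to0$ completes the proof. ∎
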